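# Nearly Optimal Approximation of the Fixed Cost Assortment Problem under the Markov Chain Choice Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study assortment optimization under the Markov chain choice model when each offered product carries a fixed cost. We give a polynomial-time algorithm that earns profit at least $R-eF\ln(R/F)-\epsilon R$ whenever some assortment has expected revenue $R$ and fixed cost $F\le R/e$. On acyclic chains it earns $R-F-F\ln(R/F)-\epsilon R$ for all $F\le R$. Assuming the Unique Games Conjecture and P $\ne$ NP, the loss of order $F\ln(R/F)$ is optimal as $F/R\to0$, up to a factor polynomial in $\ln\ln(R/F)$. With no bound on $F/R$, the problem is NP-hard to approximate within $n^{1-\epsilon}$, where $n$ is the number of products. Finally, we answer a question of Feldman and Paul. Under general random utility choice, a deterministic algorithm needs exponentially many calls to an exact space constrained solver for the same model in order to solve the fixed cost problem exactly.

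## 1 Introduction

A retailer pays for variety in two ways. Each product takes up limited space, and each product brings a listing or stocking cost that does not depend on its sales. The first consideration leads to the space constrained assortment problem and the second to the fixed cost assortment problem.

Feldman and Paul (2019) showed that, under any random utility model, an algorithm for the fixed cost problem yields an approximation algorithm for the space constrained problem. Their work leaves two questions about the fixed cost problem itself. The first concerns the Markov chain choice model, a standard model of substitution. They knew of no approximation algorithm for this model and used local search instead. The second is whether the fixed cost problem is the easier of the two, and in particular whether an exact space constrained solver can be used to solve it.

This paper addresses both questions. Under the Markov chain model, approximability turns out to be governed by the share of revenue that an optimal assortment spends on fixed costs.

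**Contributions.** Our main result is a deterministic polynomial-time algorithm for the fixed cost problem under the Markov chain model. Against any assortment with revenue $R$ and fixed cost $F\le R/e$, it earns at least
$$R-eF\ln(R/F)-\epsilon R .$$
If the chain is acyclic, it earns $R-F-F\ln(R/F)-\epsilon R$ for every $F\le R$. This is the guarantee known for monotone submodular revenue, although Markov chain revenue is neither monotone nor submodular.

For comparison, the trade-off behind the existing $\frac12$-approximations for this model corresponds to a profit of $(\sqrt R-\sqrt F)^2$, which loses about $2\sqrt{RF}$. Our bound improves on this for every acyclic chain, and for every chain once $F/R$ is below about 4%.

We then prove lower bounds. Let $\rho(\kappa)$ be the best ratio attainable in polynomial time when some optimal assortment spends at most a fraction $\kappa$ of its revenue on fixed costs. Assuming the Unique Games Conjecture and P $\neq$ NP, as $\kappa\to0$,
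$$\Omega\!\left(\frac{\kappa\ln(1/\kappa)}{(\ln\ln(1/\kappa))^3}\right)\le 1-\rho(\kappa)\le e\,\kappa\ln(1/\kappa).$$
Assuming only P $\ne$ NP, we have $\rho(\kappa)=(1-\kappa)^{\Theta(1)}$ as $\kappa\to1$, and the unrestricted problem has no $n^{1-\epsilon}$-approximation. The space constrained problem has a constant factor approximation under the same model, so here fixed costs are strictly harder to approximate.

The algorithm also applies to the relaxation of Feldman and Paul in which the retailer randomizes between two assortments and meets the space limit in expectation. On acyclic chains it earns $1-1/e-\epsilon$ times the space constrained optimum. On arbitrary chains it earns $1-\epsilon$ times that optimum if the expected space may exceed the limit by a factor $O(\ln(1/\epsilon))$.

Last, we answer the black box question in the negative for general random utility models and deterministic algorithms. The exponential lower bound holds even if every call may change the revenues, the space consumptions and the capacity.

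**Literature Review.** Blanchet et al. (2016) introduce the Markov chain model and solve its unconstrained assortment problem. Feldman and Topaloglu (2017) give a linear programming treatment. Désir et al. (2020) obtain ratios of $\frac12-\epsilon$ under a cardinality constraint and $\frac13-\epsilon$ under a space constraint, and Udwani (2021) raises the latter to $\frac12-\epsilon$. Zhang et al. (2026) obtain the factor $\frac12$ by sampling products independently. Fixed costs have been studied under the logit model by Kunnumkal and Martínez-de-Albéniz (2019) and under structured preference lists by Honhon et al. (2012) and Pan and Honhon (2012). We know of no published guarantee under the Markov chain model.

For a monotone submodular function minus a linear cost, Sviridenko et al. (2017) and M. Feldman (2018) obtain $(1-1/e)R-F$ up to a small error, and Jin et al. (2021) obtain $R-F-F\ln(R/F)$. These results cover Markov chains in which all products have the same revenue. With unequal revenues, submodularity fails even if the retailer may withhold products she has paid for. For example, suppose all customers start at a product of revenue 1 and then move to one of two products of revenue 2, each with probability $\frac12$. Given the first product, neither of the others adds anything alone, but together they double the revenue.

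Our algorithm borrows several ideas. Martingale upper bounds for optimal stopping are due to Rogers (2002) and Haugh and Kogan (2004). The use of approximate solutions to build a good mixture follows Carr and Vempala (2002). Lemma 2.3 is in the spirit of pipage rounding (Ageev and Sviridenko 2004) and was suggested by the random forests of Avena and Gaudillière (2018). The logarithm arises much as in the analysis of first-price auctions by Syrgkanis and Tardos (2013).

Our main hardness result uses the theorem of Raghavendra (2008) and the depth reduction argument of Valiant (1977). It is related to hardness results for graph ordering (Guruswami et al. 2008) and length-bounded cuts (Lee 2017). Badanidiyuru et al. (2012) study reductions from budgeted maximization to demand queries, which is the direction taken by Feldman and Paul. We adapt their device of planting a hidden set to the opposite direction.

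### 1.1 Organization

Section 2 defines the problem and develops the algorithm. Section 3 proves the hardness results, and Section 4 treats the black box question. Section 5 concludes. One proof is deferred to Appendix A.

## 2 The Fixed Cost Problem under the Markov Chain Choice Model

Each product $j\in N=\{1,\dots,n\}$ has revenue $r_j\ge0$ and fixed cost $f_j\ge0$. A customer starts at product $i$ with probability $\lambda_i$ and moves from $i$ to $k$ with probability $P_{ik}$. All remaining probability leads to the absorbing no-purchase state $0$, which we assume is eventually reached from every product. We write $X_0,X_1,\dots$ for her path. Vectors indexed by $N$ take the value zero at state $0$.

When $S\subseteq N$ is offered, the customer buys the first product of $S$ on her path. Let $\Pr_j(S)$ be the probability that she buys $j$, and let $\mathrm{Rev}(S)=\sum_{j\in S}r_j\Pr_j(S)$. The **fixed cost assortment problem** is
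$$\mathrm{OPT}_f=\max_{S\subseteq N}\Pi(S),\qquad \Pi(S)=\mathrm{Rev}(S)-f(S),\qquad f(S)=\sum_{j\in S}f_j .$$
In the **space constrained assortment problem**, product $j$ consumes space $c_j\ge0$, and $\mathrm{OPT}_c$ is the largest revenue of an assortment with total space at most $C$.

Let $h_j$ be the probability that the path visits $j$. We delete products with $h_j=0$ and set $\nu=\max_j r_jh_j$. Let $G_j$ be the expected number of visits to $j$ by a path that starts at $j$, and define
$$\gamma_j=\min\{G_j,e\},\qquad \Gamma(T)=\sum_{j\in T}\gamma_jf_j .$$
Thus $f(T)\le\Gamma(T)\le e f(T)$, and $\Gamma=f$ if the chain is acyclic. Irrational constants may be replaced by close rational approximations, which only affects $\epsilon$.

We use two standard facts. The second is online gradient ascent (Zinkevich 2003).

**Fact 2.1.** *If $j\in S_1\subseteq S_2$, then $\Pr_j(S_2)\le\Pr_j(S_1)\le h_j$. Hence deleting $j$ from an assortment lowers its revenue by at most $r_jh_j$.*

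**Fact 2.2.** *Let $\mathcal K\subseteq[0,1]^d$ be a nonempty polytope given by explicit linear inequalities, possibly with auxiliary variables. Suppose a subroutine returns a vector $v(w)\in[-B,B]^d$ for any $w\in\mathcal K$. Given $\eta>0$, one can adaptively choose $I=O(d^2/\eta^2)$ points $w_1,\dots,w_I\in\mathcal K$, in polynomial time per point, such that*
$$\frac1I\sum_{s=1}^I v(w_s)\cdot(w-w_s)\le\eta B\qquad\text{for all }w\in\mathcal K .$$

Using lazy projections and rounding the gradients to a grid keeps the encoding length of these points polynomial.

The core of our algorithm is a subroutine with a parameter $t>0$. Given a vector $x$, it returns a random assortment $\bar S$ and numbers $b_0,b_1,\dots,b_n$ such that, up to small errors,
$$\Pr[j\in\bar S]\le t\gamma_jx_j,\qquad \mathbb E\,\mathrm{Rev}(\bar S)\ge b_0+\sum_jb_jx_j,\qquad (1-e^{-t})\mathrm{Rev}(T)\le b_0+\sum_{j\in T}b_j\ \text{ for all }T .$$
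If $x$ were the indicator of an optimal assortment, these inequalities would give our guarantee. Since the bound is affine, Fact 2.2 lets us find an $x$ that does almost as well.

### 2.1 Turning Stopping Rules into Assortments

A *stopping rule* $\sigma$ decides at each product on the path whether to stop there, using the past and private randomness. If it never stops, we set $X_\sigma=0$. Let $z_j(\sigma)$ be the probability that it stops at $j$, and let $a_j(\sigma)$ be the probability that the path visits $j$ no later than time $\sigma$.

For $q\in[0,1]^n$, the *stationary rule* $q$ stops with probability $q_i$ at every visit to $i$. Let $\pi_j(q)$ be the probability that this rule stops at $j$ when the path starts at $j$. Then $z_j(q)=a_j(q)\pi_j(q)$. Our first lemma shows that a stationary rule can be rounded to an assortment if product $j$ is charged in proportion to $\pi_j(q)$.

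**Lemma 2.3.** *Given $q\in[0,1]^n$ and charges $d\in\mathbb R^n$, we can find in polynomial time an assortment $S\subseteq\{j:q_j>0\}$ with*
$$\mathrm{Rev}(S)-\sum_{j\in S}d_j\ \ge\ \Phi(q):=\sum_j\big(r_jz_j(q)-d_j\pi_j(q)\big).$$

*Proof.* Let $A=I-\mathrm{diag}(1-q)P$, which is invertible for every $q\in[0,1]^n$. Starting from $i$, the rule stops at $j$ with probability $q_j(A^{-1})_{ij}$. By Cramer's rule, this equals $q_j$ times a cofactor that omits row $j$, divided by $\det A$.

The variable $q_k$ occurs only in row $k$ of $A$. Hence, as a function of any single $q_k$, $\Phi$ is a ratio of two affine functions whose denominator does not vanish on $[0,1]$. Such a ratio is monotone, so we can move the fractional coordinates to $0$ or $1$ one at a time without decreasing $\Phi$. When $q$ is the indicator of $S$, we have $\Phi(q)=\mathrm{Rev}(S)-\sum_{j\in S}d_j$. □

Next, we compare general rules with stationary ones. Let $\mathbf 1_j$ be the $j$th unit vector. Let $Q$ be the polytope of pairs $(z,a)$ with $0\le z,a\le h$ for which there are vectors $y\ge0$ and, for each $j$, vectors $0\le y^j\le y$ and $0\le z^j\le z$ with $y^j_j=z^j_j=0$, such that
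$$y+z=\lambda+P^\top y,\qquad\qquad y^j+z^j+a_j\mathbf 1_j=\lambda+P^\top y^j. \tag{1}$$
Every stopping rule gives a point $(z(\sigma),a(\sigma))\in Q$. To see this, let $y_i$ be the expected number of visits to $i$ at which the rule continues, and let $y^j$ and $z^j$ count only what happens before the first visit to $j$.

**Lemma 2.4.** *Let $(z,a)\in Q$, let $y$ be as in (1), and set $q_i=z_i/(y_i+z_i)$, with $0/0=0$. Then $z(q)=z$ and $a_j\le\gamma_j\,a_j(q)$ for all $j$.*

*Proof.* The vector $y+z$ satisfies $y+z=\lambda+P^\top\mathrm{diag}(1-q)(y+z)$. The unique solution of this system is the vector of expected visits under $q$, so $z(q)=z$.

Fix $j$. Subtracting the two equations in (1) gives
$$(y-y^j)+(z-z^j)=a_j\mathbf 1_j+P^\top(y-y^j). \tag{2}$$
Coordinate $j$ of (2) shows that $a_j\le y_j+z_j$. The right side is the expected number of visits to $j$ under $q$, which is at most $G_ja_j(q)$.

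It remains to prove $a_j\le e\,a_j(q)$. Let $\phi_i$ be the probability that rule $q$, started at $i$, reaches $j$. Then $\phi_j=1$, $\phi_i=(1-q_i)(P\phi)_i$ for $i\ne j$, and $a_j(q)=\lambda\cdot\phi$. Define
$$g_0(u)=\begin{cases}eu&u\le1/e\\2+\ln u&u\ge1/e\end{cases}\qquad\qquad g_1(u)=\min\{eu,1\}.$$
Both functions are concave and vanish at $0$. They satisfy $g_1(u)\le g_0(u)\le eu$, and their right derivatives satisfy $ug_k'(u)\le g_1(u)$ for $k=0,1$.

Let $\psi^k_i=g_k(\phi_i)$. If $i\ne j$ and $y_i>0$, then $(P\phi)_i=\phi_i(1+z_i/y_i)$. Jensen's inequality and the tangent bound at $\phi_i$ give
$$(P\psi^k-\psi^k)_i\le\psi^1_i\,z_i/y_i. \tag{3}$$
For $k=1$ this also holds at $i=j$ when $y_j>0$, because $\psi^1$ is largest at $j$.

Multiply the second equation of (1) by $\psi^0$, and multiply (2) by $\psi^1$. Since $\psi^0_j=2$ and $\psi^1_j=1$, we get
$$z^j\cdot\psi^0+2a_j=\lambda\cdot\psi^0+y^j\cdot(P\psi^0-\psi^0),\qquad (z-z^j)\cdot\psi^1=a_j+(y-y^j)\cdot(P\psi^1-\psi^1).$$
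Add these equations and use $\psi^0\ge\psi^1$, $y^j_j=0$ and (3). The result is $z\cdot\psi^1+a_j\le\lambda\cdot\psi^0+z\cdot\psi^1$. Therefore $a_j\le\lambda\cdot\psi^0\le e\,\lambda\cdot\phi$. □

We now pay stopping rules a reduced reward $\theta\le r$. The next proposition gives a single random assortment that outperforms all of them, with a surplus for each product they reach.

**Proposition 2.5.** *Given $0\le\theta\le r$ and $\eta>0$, we can compute in time polynomial in the input and $1/\eta$ a random assortment $S\subseteq\{j:\theta_j>0\}$ with the following property. Let $p_j=\Pr[j\in S]$. Every stopping rule $\sigma$ that stops only at products with $\theta_j>0$ satisfies*
$$\theta\cdot z(\sigma)+\sum_j\frac{p_j(r_j-\theta_j)}{\gamma_j}\,a_j(\sigma)\ \le\ \mathbb E\,\mathrm{Rev}(S)+\eta\nu .$$

*Proof.* Restrict $Q$ by requiring $z_j=0$ whenever $\theta_j=0$. Given a point $(z,a)$ of this polytope, take $q$ from Lemma 2.4 and apply Lemma 2.3 with $d_j=(r_j-\theta_j)a_j/\gamma_j$. Since $d_j\pi_j(q)\le(r_j-\theta_j)a_j(q)\pi_j(q)=(r_j-\theta_j)z_j$, we have $\Phi(q)\ge\theta\cdot z$. We thus obtain an assortment $S$ for which the affine function
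$$(z,a)\ \mapsto\ \theta\cdot z+\sum_{j\in S}\frac{(r_j-\theta_j)a_j}{\gamma_j}-\mathrm{Rev}(S)$$
is nonpositive at the given point.

In the coordinates $z_j/h_j$ and $a_j/h_j$, the gradient of this function has entries in $[0,\nu]$. Fact 2.2 therefore produces a list of assortments whose functions have average at most $\eta\nu$ on the whole polytope. Let $S$ be uniform on this list. □

### 2.2 Finding a Random Assortment and an Affine Bound

Fix $t>0$ and let $\alpha=1-e^{-t}$. Fix $\eta$ with $1/\eta$ an integer, let $M=1/\eta^2$, and let $x\in[\eta,1]^n$. We start from the rewards $\theta^0=\alpha r$ and lower the reward of a product whenever it is offered.

For $m=0,\dots,M-1$, apply Proposition 2.5 to $\theta^m$. This gives a random assortment $S^m$ with offer probabilities $p^m$. Then set
$$u^m_j=\frac{p^m_j}{M\gamma_jx_j},\qquad \theta^{m+1}_j=\max\big\{0,\ \theta^m_j-u^m_j(r_j-\theta^m_j)\big\}. \tag{4}$$
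Let $\bar S=S^m$ for a uniformly random $m$. Products with $r_j=0$ are never offered.

**Lemma 2.6.** *For every $j$, $\Pr[j\in\bar S]\le\gamma_jx_j\,(t+(1+t)\eta)$.*

*Proof.* We have $\Pr[j\in\bar S]=\gamma_jx_j\sum_mu^m_j$ and $u_j^m\le\eta$. Each step with $\theta^{m+1}_j>0$ multiplies $r_j-\theta_j$ by $1+u^m_j$. This quantity starts at $e^{-t}r_j$ and never exceeds $r_j$. Since $\ln(1+u^m_j)\ge u^m_j/(1+\eta)$, these steps contribute at most $(1+\eta)t$ to the sum. The step at which $\theta_j$ reaches zero contributes at most $\eta$, and $j$ is never offered afterwards. □

To build the affine bound, let $U^m_i$ be the optimal stopping value from $i$ for the rewards $\theta^m$, and let $W^m=PU^m$. These vectors can be computed by linear programming. They satisfy $U^m=\max\{\theta^m,W^m\}$, and both are nonincreasing in $m$.

We attach a *level* in $\{0,\dots,M\}$ to the customer, starting at $M$. When she arrives at $i$ with level $l$, her level is updated before she moves on:

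1. If $U^l_i=W^l_i$, the level stays at $l$.
2. If $U^l_i>W^l_i$ and $U^l_i\ge W^0_i$, the level becomes $0$.
3. Otherwise, there is $k<l$ with $W^k_i>U^l_i\ge W^{k+1}_i$. The new level $l'\in\{k,k+1\}$ is drawn so that $\mathbb E\,W^{l'}_i=U^l_i$.

Let $L_s$ be her level on arrival at time $s$. Levels never increase, and $Y_s=U^{L_s}(X_s)$ is a bounded supermartingale. Let $L(j)$ be her level on first arrival at $j$, with $L(j)=0$ if she never visits $j$. Define
$$b_0=\lambda\cdot U^M=\mathbb E\,Y_0,\qquad b_j=\mathbb E\big[\theta^0_j-\theta^{L(j)}_j\big]\in[0,\nu].$$
The pair of position and level is a Markov chain of polynomial size, so these numbers can be computed by solving linear systems.

**Lemma 2.7.** *Every assortment $T$ satisfies $\alpha\,\mathrm{Rev}(T)\le b_0+\sum_{j\in T}b_j$.*

*Proof.* Let $\tau$ be the first time the path enters $T\cup\{0\}$. If $X_\tau=j\in T$, then this is the first visit to $j$, and so $\alpha r_j\le Y_\tau+(\theta^0_j-\theta^{L(j)}_j)$. Take expectations and use $\mathbb E\,Y_\tau\le b_0$. □

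The next proposition shows that $\bar S$ earns the value of this bound at $x$.

**Proposition 2.8.** $\mathbb E\,\mathrm{Rev}(\bar S)\ge b_0+\sum_jb_jx_j-\eta\nu$.

*Proof.* Fix $m<M$. Let $\tau_m$ be the first time $s$ with $L_{s+1}\le m$. Let $\sigma_m$ be the first time $s\ge\tau_m$ with $U^m(X_s)=\theta^m(X_s)>0$. We claim that
$$\theta^m\cdot z(\sigma_m)=\mathbb E\,U^m(X_{\tau_m})\ge b_0. \tag{5}$$
The equality holds because $U^m=W^m$ at every state where $\sigma_m$ continues from time $\tau_m$ on.

For the inequality, consider the process that equals $Y_s$ for $s\le\tau_m$ and equals $U^m(X_{\tau_m})$ afterwards. Suppose the customer arrives at $i$ with level $l>m$.

- In case 1, the next value has mean $W^l_i=U^l_i$.
- In case 2, and in case 3 with $k<m$, the next value is $U^m_i\ge U^l_i$.
- In case 3 with $k\ge m$, the next value given $l'$ has mean at least $W^{l'}_i$, since $U^m_i\ge W^m_i$. Its overall mean is therefore at least $U^l_i$.

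The process is thus a bounded submartingale, which proves (5).

If $L(j)>m$, then $j$ is visited no later than $\tau_m\le\sigma_m$. Together with (4), this gives
$$b_jx_j=\sum_{m<M}x_j(\theta^m_j-\theta^{m+1}_j)\Pr[L(j)>m]\le\frac1M\sum_{m<M}\frac{p^m_j(r_j-\theta^m_j)}{\gamma_j}\,a_j(\sigma_m).$$
Sum over $j$, and apply Proposition 2.5 and (5) for each $m$. We obtain $\sum_jb_jx_j\le\mathbb E\,\mathrm{Rev}(\bar S)+\eta\nu-b_0$. □

### 2.3 Choosing the Offer Probabilities

We can now optimize over $x$ and prove the main theorem.

**Theorem 2.9.** *For any Markov chain choice model and any $\epsilon>0$, we can find an assortment $S$, in time polynomial in the input size and $1/\epsilon$, with the following property. For every assortment $T$ with $R=\mathrm{Rev}(T)$ and $\Gamma=\Gamma(T)\le R$,*
$$\Pi(S)\ge R-\Gamma-\Gamma\ln(R/\Gamma)-\epsilon R,$$
*where the logarithmic term is zero if $\Gamma=0$. With $F=f(T)$, we have $\Gamma=F$ on acyclic chains. On any chain, $\Pi(S)\ge R-eF\ln(R/F)-\epsilon R$ whenever $F\le R/e$.*

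*Proof.* Fix $t>0$, and suppose first that $f_j\le\nu$ for all $j$. Apply Fact 2.2 on $[0,1]^n$. At a point $w$, run the procedure of Section 2.2 with $x_j=\max\{w_j,\eta\}$ and return the vector with entries $v_j=b_j-t\gamma_jf_j$. Lemma 2.6 and Proposition 2.8 give
$$\mathbb E\,\Pi(\bar S)\ge b_0+v\cdot w-O(n(1+t)\eta\nu).$$
Average this over the points produced, compare with the indicator of $T$, and apply Lemma 2.7. For $\eta=\Theta(\epsilon/(n(1+t)))$, the best of the polynomially many assortments generated satisfies
$$\Pi(S)\ge\alpha\,\mathrm{Rev}(T)-t\,\Gamma(T)-\epsilon\nu\qquad\text{for all }T. \tag{6}$$

Next we remove the assumption on $f$ and the dependence on $\nu$. For each $k\in N$, run the algorithm after setting $r_j=f_j=0$ for every $j$ with $f_j>r_jh_j$ or $r_jh_j>r_kh_k$. These products are never offered. Keep the best assortment found, including the empty one. We claim that it satisfies
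$$\Pi(S)\ge(\alpha-\epsilon)\mathrm{Rev}(T)-t\,\Gamma(T)\qquad\text{for all }T. \tag{7}$$

We may assume $\alpha>\epsilon$. Since $\alpha\le t$, Fact 2.1 shows that deleting from $T$ a product with $f_j>r_jh_j$ does not decrease the right side. So assume that $T$ is nonempty and has no such product, and let $k\in T$ maximize $r_kh_k$. In run $k$ we have $\nu=\mathrm{Rev}(\{k\})$. If $\nu\le\mathrm{Rev}(T)$, then (6) implies (7). Otherwise we apply (6) to $\{k\}$, which has more revenue and no more cost than $T$.

Finally, the maximum of $(1-e^{-t})R-t\Gamma$ over $t\ge0$ is $R-\Gamma-\Gamma\ln(R/\Gamma)$. Trying every multiple of $\epsilon$ up to $\ln(1/\epsilon)$ attains this value within $O(\epsilon)R$, and we rescale $\epsilon$. The value is decreasing in $\Gamma$, so the last statement follows by substituting $eF$ for $\Gamma$. □

The same subroutine gives a guarantee for the two-assortment relaxation of the space constrained problem.

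**Theorem 2.10.** *Let $\gamma=\max_j\gamma_j\le e$, and fix $t,\epsilon>0$. In polynomial time we can find a distribution on two assortments with expected space at most $t\gamma C$ and expected revenue at least $(1-e^{-t}-\epsilon)\mathrm{OPT}_c$.*

*Proof.* Set $r_j=0$ whenever $c_j>C$, so that $\nu\le\mathrm{OPT}_c$. Apply Fact 2.2 on $\{w\in[0,1]^n:c\cdot w\le C\}$, with $x_j=\max\{w_j,\eta\}$ and $v_j=b_j$. By Lemma 2.7 and Proposition 2.8, the uniform mixture of the random assortments has expected revenue at least $(\alpha-2\eta)\mathrm{OPT}_c$. By Lemma 2.6, its expected space is at most $t\gamma C+O(n(1+t)\eta)C$.

Mixing in the empty assortment removes the excess space at a negligible loss. Reoptimizing the weights of the assortments is a linear program with two constraints, so a basic solution uses at most two of them. □

The additive error in Theorem 2.9 matters when profit is a very small share of revenue. For that regime we record a simpler bound. It uses the normalization by $h_j$ found in Zhang et al. (2026), and it equals $(\sqrt R-\sqrt F)^2$ when $1-s=\sqrt{F/R}$.

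**Proposition 2.11.** *Given $s\in(0,1)$, we can find in polynomial time an assortment $S$ with $\Pi(S)\ge s\,\mathrm{Rev}(T)-\frac{s}{1-s}f(T)$ for all $T$.*

*Proof.* Let $S'$ solve the unconstrained assortment problem with revenues $r_j-f_j/((1-s)h_j)$. By Fact 2.1, its value is at least $\mathrm{Rev}(T)-f(T)/(1-s)$.

Consider the rule that stops on entering $S'$ with probability $s$ and otherwise never stops. Let $q$ be the corresponding stationary rule from Lemma 2.4. The expected number of visits to $j$ is at least $(1-s)h_jG_j$ and at most $a_j(q)G_j$. Hence $a_j(q)\ge(1-s)h_j$, and $\pi_j(q)\le s\Pr_j(S')/((1-s)h_j)$. Now apply Lemma 2.3 with $d=f$. □

## 3 Limits of Approximation

An instance has *cost share at most $\kappa$* if some optimal assortment $T$ satisfies $f(T)\le\kappa\,\mathrm{Rev}(T)$. Let $\rho(\kappa)$ be the supremum of the ratios that polynomial-time algorithms guarantee on such instances. Theorem 2.9, and Proposition 2.11 with $s=(1-\kappa)/2$, give
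$$\rho(\kappa)\ge1-e\kappa\ln(1/\kappa)\ \text{ for }\kappa\le1/e,\qquad\qquad\rho(\kappa)\ge(1-\kappa)/4 .$$
We now bound $\rho(\kappa)$ from above at both ends of its range. Both constructions use acyclic chains with revenues in $\{0,1\}$.

### 3.1 Large Cost Shares

**Theorem 3.1.** *For every $\epsilon>0$, the fixed cost problem under the Markov chain model is NP-hard to approximate within a factor $n^{1-\epsilon}$. Moreover, unless P = NP, there is a constant $c>0$ such that $\rho(\kappa)\le(1-\kappa)^c$ for all $\kappa$ close enough to $1$.*

*Proof.* Take a graph on $N$ with degrees at most $\Delta$, and let $\delta=1/(4\Delta^2)$. Set $\lambda_j=1/n$ and $r_j=1$, and set $P_{ij}=\delta$ for each edge $\{i,j\}$ with $i<j$. If $j$ has $n_j$ neighbors of lower index, set $f_j=(1+\delta(n_j-\frac12))/n$.

Paths with at least two steps contribute at most $\sum_{k\ge2}(\delta\Delta)^k\le\delta/2$ to $n\Pr_j(S)$. So an offered product contributes between $\delta/(2n)$ and $\delta/n$ to the profit if none of its lower neighbors is offered, and at most zero otherwise. The products of the first kind form an independent set. An approximation with ratio $\rho$ therefore gives ratio $\rho/2$ for maximum independent set. The first claim follows from Zuckerman (2007).

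By Fact 2.1, some optimal assortment is independent. Each of its products has revenue at most $2/n$, so the cost share is at most $1-1/(16\Delta^2)$. For some $c'>0$ and all large $\Delta$, independent set is NP-hard to approximate within $\Delta^{c'}$ on graphs of maximum degree $\Delta$ (Alon et al. 1995). This gives the second claim. □

### 3.2 Small Cost Shares

We reduce from an ordering problem. Consider a directed graph whose arc weights $\mu(a)$ sum to one. A labeling $u$ of its vertices by integers *violates* the arc $(v,v')$ if $u(v')\le u(v)$.

**Lemma 3.2.** *Let $m\ge4$ be an integer, and let $H=8^m$, $\zeta=200/H$ and $\beta=1/(2m)$. Assuming the Unique Games Conjecture (Khot 2002), it is NP-hard to distinguish the following cases.*

- *Yes: some labeling with values in $\{0,\dots,H-1\}$ violates weight at most $\zeta$.*
- *No: every labeling with values in $\{0,\dots,2H-1\}$ violates weight at least $\beta$.*

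*Proof.* See Appendix A.1. □

Given such a graph, let $K=8H/\beta=16mH$ and choose a rational number $0<p\le(16m)^{-4}$. Set
$$\Lambda=\frac{\beta}{8p}\ge1,\qquad\chi=p^K\Lambda^{2H-1}<1 .$$
We create three kinds of products.

- For each vertex $v$ and $\ell=1,\dots,K+1$, product $(v,\ell)$ has revenue $0$ and cost $0$.
- For each arc $a$ and $\ell=1,\dots,K$, product $(a,\ell)$ has revenue $1$ and cost $\chi\mu(a)/K$.
- One product $*$ has revenue $1$ and cost $0$.

The customer starts at $(v,1)$, where $v$ is the tail of an arc drawn from $\mu$. From $(v,\ell)$ with $\ell\le K$, she skips to $(v,\ell+1)$ with probability $p$. Otherwise she moves to $(a,\ell)$, where $a$ is an arc out of $v$ drawn in proportion to its weight, or to $*$ if there is no such arc. From $((v,v'),\ell)$ she moves to $(v',\ell+1)$. She leaves the store from $*$ and from layer $K+1$.

**Lemma 3.3.** *In the Yes case $\mathrm{OPT}_f\ge1-2\zeta\chi$. In the No case $\mathrm{OPT}_f\le1-\beta\chi/4$.*

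*Proof.* In the Yes case, offer $*$ and all copies of the violated arcs, at cost at most $\zeta\chi$. A customer who buys nothing follows only arcs along which the label increases. She therefore skips at least $K-H+1$ layers. This has probability at most
$$\binom{K}{H-1}p^{K-H+1}\le(16em)^Hp^{K-H+1}\le\big(e(16m)^3p\big)^H\chi\le2^{-H}\chi\le\zeta\chi .$$

In the No case, fix an assortment $S$, and let $s_\ell$ be the total weight of the arcs $a$ with $(a,\ell)\in S$. If $\sum_\ell s_\ell>\beta K/4$, then $f(S)>\beta\chi/4$ and we are done. Assume otherwise.

Define $D_{K+1}=0$ on all vertices. For $\ell=K,\dots,1$, set $D_\ell(v)=D_{\ell+1}(v)+1$ if both of the following hold, and set $D_\ell(v)=D_{\ell+1}(v)$ if not.

- $D_{\ell+1}(v)<2H-1$.
- With probability at least $\beta/4$, a random arc $a=(v,v')$ out of $v$ satisfies $(a,\ell)\notin S$ and $D_{\ell+1}(v')\ge D_{\ell+1}(v)$.

Say that a customer *escapes* if she reaches layer $K+1$ without meeting an offered product of revenue $1$. By backward induction, a customer at $(v,\ell)$ escapes with probability at least $p^{K+1-\ell}\Lambda^{D_\ell(v)}$. When $D$ is not incremented, we use the skip. When it is, we use the arcs above, which she takes with probability at least $(1-p)\beta/4\ge p\Lambda$.

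We claim that the starting vertex has $D_1=2H-1$ with probability at least $\beta/4$. Suppose not. For each $\ell$, the labeling $2H-1-D_{\ell+1}$ violates weight at least $\beta$, and the violated arcs are those with $D_{\ell+1}(v')\ge D_{\ell+1}(v)$. Among these arcs:

- those offered in layer $\ell$ weigh at most $s_\ell$;
- those whose tail has $D_{\ell+1}=2H-1$ weigh at most $\beta/4$;
- any others whose tail is not incremented weigh at most $\beta/4$.

So the starting vertex is incremented at layer $\ell$ with probability at least $\beta/2-s_\ell$. Summing over $\ell$ gives $\mathbb E\,D_1\ge\beta K/4=2H$, a contradiction.

The customer therefore escapes with probability at least $\beta\chi/4$, and so $\mathrm{Rev}(S)\le1-\beta\chi/4$. □

Choosing the parameters as a function of $\kappa$ gives the lower bound.

**Theorem 3.4.** *Assume the Unique Games Conjecture and P $\ne$ NP. There is a constant $c>0$ such that, for all small enough $\kappa$,*
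$$1-\rho(\kappa)\ge\frac{c\,\kappa\ln(1/\kappa)}{(\ln\ln(1/\kappa))^3}.$$

*Proof.* In the Yes case, an optimal assortment has revenue between $\frac12$ and $1$, and so its cost is at most $2\zeta\chi$. The cost share is therefore at most $4\zeta\chi$. For large $m$ we have $\zeta\le\beta/16$, and the ratio of the No bound to the Yes bound is at most $1-\beta\chi/8$. Hence $1-\rho(\kappa)\ge\beta\chi/8$ whenever $4\zeta\chi\le\kappa$.

Given $\kappa$, let $m$ be the largest integer for which $4\zeta\chi\ge\kappa$ at $p=(16m)^{-4}$. At this value of $p$, we have $\ln(1/(4\zeta\chi))=\Theta(Hm\ln m)$. It follows that $\ln(1/\kappa)=\Theta(Hm\ln m)$ and $m=\Theta(\ln\ln(1/\kappa))$. Now decrease $p$ until $\kappa/2\le4\zeta\chi\le\kappa$. Then
$$1-\rho(\kappa)\ge\frac{\beta\kappa}{64\zeta}=\Omega\!\left(\frac{\kappa H}{m}\right)=\Omega\!\left(\frac{\kappa\ln(1/\kappa)}{m^2\ln m}\right).\qquad\square$$

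## 4 Using a Space Constrained Solver as a Black Box

We now turn to exact optimization under an arbitrary random utility model. If the reduction may enlarge the model with products whose demand is independent of everything else, then a single call suffices. Scale the costs to integers, and take $c=f$ and $C=f(N)$. Add products that use space $2^i$ and earn expected revenue $2^i$, for $0\le i\le\log_2C$. The new space constrained optimum is $\mathrm{OPT}_f+C$.

The substantive question is thus whether a solver for the *given* model is enough. We allow two kinds of query:

- Name an assortment and receive its purchase probabilities.
- Name any revenues $r\in\mathbb R^n$, space consumptions $c$ and capacity $C$, and receive the lexicographically first optimal assortment.

**Theorem 4.1.** *Let $n=2k\ge4$. There are revenues $r^*$ and fixed costs $f$ such that any deterministic algorithm that solves the fixed cost problem exactly under every random utility model makes at least $\big(\binom nk-1\big)/(2n+1)$ queries on some model.*

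*Proof.* Start with a uniformly random ranking of $N\cup\{0\}$, so that $\Pr_j(S)=1/(|S|+1)$. Falmagne (1978) shows that choice probabilities come from a random utility model exactly when their Block–Marschak sums are nonnegative. Here all of these sums are positive. Every small enough perturbation of the purchase probabilities is therefore again a random utility model.

For a small $\delta>0$, let $r^*_j=1+2^j\delta$ and $f_j=1/(k+1)^2+2^j\delta/(k+1)$. All sets of size $k$ have profit $k^2/(k+1)^2$, and all other sets have strictly less. For each $k$-set $S$, add to its purchase probabilities a small vector $\xi_S\in\mathbb R^S$ orthogonal to $r^*|_S$. This changes no profit. Call the result the base model.

We claim that, for generic $\xi$, any revenue vector $r$ and any number $w$ admit at most $2n+1$ sets $S$ of size $k$ with $r|_S\ne0$ and revenue $w$.

First consider the sets on which $r$ is a nonzero multiple of $r^*$. There are at most $n$ possible multipliers. Each accounts for at most one set of revenue $w$, since the sums $\sum_{j\in S}r^*_j$ are distinct.

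For any other set, having revenue $w$ is a nontrivial affine condition on its own vector $\xi_S$. For fixed $(r,w)$, any $n+2$ such conditions define a subspace of codimension $n+2$. The pair $(r,w)$ has only $n+1$ parameters. So the vectors $\xi$ for which $n+2$ such sets tie, for some $(r,w)$, form a semialgebraic set of positive codimension. This proves the claim.

Run the algorithm on the base model. Mark its output and every set named in a query of the first kind. For each query of the second kind, mark the $k$-sets with $r|_S\ne0$ whose revenue equals the optimal value. With fewer queries than stated, some $k$-set $T$ is unmarked.

Increase one purchase probability of $T$ by a tiny amount. In each query of the second kind, either $r|_T=0$, or $T$ was infeasible or strictly suboptimal and remains so. No answer changes, so the output does not change. But $T$ is now the unique optimal assortment. □

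## 5 Conclusion

Under the Markov chain choice model, the profit lost by an efficient algorithm is at most of order $F\ln(R/F)$ when fixed costs are a small share of revenue. Assuming the Unique Games Conjecture and P $\ne$ NP, this is optimal up to a power of $\ln\ln(R/F)$. When the share approaches one, the achievable ratio falls polynomially with the profit margin unless P = NP.

Several questions remain. We do not know whether the factor $e$ is needed for chains with cycles, whether the $\ln\ln$ gap can be closed, or what the right exponent is for large cost shares. Our running time is a polynomial of high degree, and we have not tested the algorithm computationally. A faster version would be of practical interest.

## A Proofs

### A.1 Proof of Lemma 3.2

A *basic SDP solution* for the ordering problem with $H$ labels assigns a vector $\mathbf u_{v,A}$ to each vertex $v$ and label $A$, subject to two conditions.

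- The vectors of each vertex are orthogonal, and they sum to a unit vector that is the same for all vertices.
- For each arc $(v,v')$, the inner products $\langle\mathbf u_{v,A},\mathbf u_{v',A'}\rangle$ form a probability distribution on pairs of labels.

The violation of the solution is the weighted average over arcs of the probability that $A'\le A$.

We use the theorem of Raghavendra (2008) in the following form. Suppose some weighted graph has a basic SDP solution with violation at most $\zeta_0$, while each of its labelings violates weight at least $\beta_0$. Then, under the Unique Games Conjecture and for every $\eta>0$, it is NP-hard to distinguish graphs with minimum violation at most $\zeta_0+\eta$ from graphs with minimum violation at least $\beta_0-\eta$.

We apply this to the directed cycle on $\mathbb Z_m$ with equal weights, for which $\beta_0=1/m$.

**A random step.** Let $a=2/m\le\frac12$, and write $(1-w)^{-a}=\sum_kd_kw^k$. Then $d_0=1$, and for $k\ge1$,
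$$0<d_k=\frac ak\prod_{i=1}^{k-1}\Big(1+\frac ai\Big)\le2a\,k^{a-1}.$$
Let $J$ be the random integer with $\Pr[J=1+mk]=c\,d_k/(1+mk)$, where $c\le1$ is the normalizing constant. Its generating function is
$$\Psi(w)=c\int_0^w(1-s^m)^{-2/m}\,ds .$$
This is the Schwarz–Christoffel map of the closed unit disk onto a regular $m$-gon centered at the origin (Nehari 1952, Chapter V). Since $\Psi(1)=1$, the vertices of the polygon are the $m$th roots of unity.

Let $A$ be a uniform label and let $A'=A+J\bmod H$. Using $H^a=64$, we get
$$\Pr[A'\le A]\le\mathbb E\min\{1,J/H\}\le\frac1H\sum_{k=0}^Hd_k+\sum_{k>H}\frac{d_k}{mk}\le\frac{1+128}{H}+\frac{32}{H}=\frac{161}{H}.$$

**The vectors.** Let $\omega=\exp(2\pi\mathrm i/H)$. For each $\ell\in\mathbb Z_H$, the point $\Psi(\omega^\ell)$ lies in the polygon. It is therefore the mean of a random $m$th root of unity $\xi_\ell$, and $\xi_0=1$. Draw $\ell$ uniformly, and define the random variables
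$$\mathbf u_{v,A}=H^{-1/2}\,\omega^{-\ell A}\,\xi_\ell^{\,v}\qquad(v\in\mathbb Z_m),$$
with inner product $\langle X,Y\rangle=\mathrm{Re}\,\mathbb E[\bar XY]$.

For fixed $v$, these vectors are orthogonal and sum to the unit vector $\sqrt H\,\mathbb 1\{\ell=0\}$. By Fourier inversion,
$$\langle\mathbf u_{v,A},\mathbf u_{v+1,A'}\rangle=\frac1{H^2}\sum_\ell\omega^{\ell(A-A')}\Psi(\omega^\ell)=\frac1H\Pr[J\equiv A'-A \bmod H].$$
This is a basic SDP solution with violation at most $161/H$. Taking $\eta$ small, it is NP-hard to distinguish violation at most $200/H$ from violation at least $5/(6m)$, where both cases use $H$ labels.

**Doubling the labels.** We finish with the argument of Valiant (1977). Given a labeling with $2H$ values, write the labels with $3m+1$ bits. Classify each unviolated arc by the most significant bit in which its two labels differ. Delete from all labels the bit position whose class has the least weight.

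The new labeling has $H$ values. Arcs in the other classes remain unviolated, so the violation grows by at most $1/(3m+1)$. In the No case, the original labeling therefore violates weight at least $5/(6m)-1/(3m)=1/(2m)$. □
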